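\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{An Elementary Proof that Sparse Approximation is Hard\\ under Coherence $k^{-1+\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Greedy algorithms find good $k$-term approximations over dictionaries
of coherence at most $1/(3k)$. Using multilayered PCPs, \c{C}ivril
showed that approximation within any factor is \textsf{NP}-hard under
arbitrarily small constant coherence, and that approximation within a
constant factor is Unique Games-hard under coherence $k^{-1+\epsilon}$.
We prove both theorems by one short reduction from Exact Cover by
3-Sets, in which each set is paired with a family of parallel lines in
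a finite plane. The analysis is a count of coordinates and uses no
PCP. It also gives more: approximation within any factor is
\textsf{NP}-hard under coherence $k^{-1+\epsilon}$.
\end{abstract}

\section{Introduction}
A \emph{dictionary} is a matrix $\Phi \in \mathbb{R}^{M \times N}$
whose columns $\Phi_1,\dots,\Phi_N$, called atoms, are unit vectors
spanning $\mathbb{R}^M$. The input to the \emph{sparse approximation
problem}, or \textsc{Sparse}, consists of a dictionary $\Phi$, a
target $y \in \mathbb{R}^M$ and an integer $k$. The task is to solve
\begin{equation}
\label{sparse}
\min_{\|x\|_0 \leq k} \|y-\Phi x\|_2,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$.

Natarajan \cite{Natarajan} and Davis, Mallat and Avellaneda
\cite{Davis} proved that this problem is \textsf{NP}-hard. Many
algorithmic results therefore assume that the atoms are nearly
orthogonal, as measured by the \emph{coherence}
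$$
\mu(\Phi) = \max_{i \neq j} |\langle \Phi_i,\Phi_j \rangle|.
$$
We state the known results in the terminology of \cite{Civril}.

\begin{defn}
An \emph{$(f(k),g(k))$-approximation algorithm for \textsc{Sparse}
under coherence $h(k)$} is an algorithm which, on every input
$(\Phi,y,k)$ with $\mu(\Phi) \leq h(k)$, returns a vector $x$
satisfying
$$
\|x\|_0 \leq g(k) \qquad\text{and}\qquad
\|y-\Phi x\|_2 \leq f(k) \cdot \|y-\Phi x^*\|_2,
$$
where $x^*$ attains the minimum in (\ref{sparse}).
\end{defn}

Gilbert, Muthukrishnan and Strauss \cite{Gilbert} obtained guarantees
of this kind when the coherence is a small multiple of $1/k$. A later
result in the same range is the following.

\begin{thm}[Tropp \cite{Tropp}]
\label{tropp}
Under coherence $\frac{1}{3k}$, Orthogonal Matching Pursuit achieves a
$(\sqrt{1+6k},k)$-approximation for \textsc{Sparse}.
\end{thm}

\c{C}ivril showed that the assumption on the coherence cannot be
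relaxed by much.

\begin{thm}[{\cite[Theorem 1.7]{Civril}}]
\label{old_a}
Let $\epsilon>0$ be a constant and $f$ any function. If
\textsc{Sparse} has a polynomial time $(f(k),k)$-approximation
algorithm under coherence $\epsilon$, then $\mathsf{P}=\mathsf{NP}$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.8]{Civril}}]
\label{old_b}
Let $c,\epsilon>0$ be constants. If \textsc{Sparse} has a polynomial
time $(c,k)$-approximation algorithm under coherence
$k^{-1+\epsilon}$, then Unique Games is in $\mathsf{P}$.
\end{thm}

\noindent Here, as in \cite{Civril}, the hard value of $k$ is chosen
by the reduction and grows with the instance; for a fixed $k$,
exhaustive search takes polynomial time. Unique Games
\cite{Khot-UGC} is the problem of distinguishing systems of bijective
two-variable constraints in which some labeling satisfies almost all
the constraints from those in which every labeling satisfies few.

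The proof of Theorem~\ref{old_a} in \cite{Civril} starts from Smooth
Label Cover, and so rests on the PCP theorem and parallel repetition.
It passes to a multilayered instance and encodes the labels by a
recursively constructed system of vectors. The proof of
Theorem~\ref{old_b} repeats the construction for Unique Games, and
needs an exchange argument to bound the residual from below. A recent
preprint \cite{UG} announces a proof of the Unique Games Conjecture,
which would turn Theorem~\ref{old_b} into an \textsf{NP}-hardness
result for constant factors. Our proof uses none of these results.

\subsection{Main Results}
We prove one theorem, which contains both of \c{C}ivril's.

\begin{thm}
\label{main}
Let $\epsilon>0$ be a constant and $f$ any function. If
\textsc{Sparse} has a polynomial time $(f(k),k)$-approximation
algorithm under coherence $\min\{\epsilon,\,k^{-1+\epsilon}\}$, then
$\mathsf{P}=\mathsf{NP}$.
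\end{thm}

An algorithm that works under some bound on the coherence also works
under any smaller bound. Hence the hypothesis of either
Theorem~\ref{old_a} or Theorem~\ref{old_b} implies
$\mathsf{P}=\mathsf{NP}$. This in turn puts Unique Games in
$\mathsf{P}$, since a good labeling is an \textsf{NP} witness, and
both theorems follow. Theorem~\ref{main} also answers two questions
from the last section of \cite{Civril}: under coherence
$k^{-1+\epsilon}$ the problem is \textsf{NP}-hard, and it remains so
for superconstant approximation factors.

The proof cites only the \textsf{NP}-completeness of Exact Cover by
3-Sets and Bertrand's postulate. Its ingredients have the following
sources. The reduction from exact cover, with its counting argument,
is that of \cite{Natarajan,Davis}. From \cite{Civril} we take the idea
of lowering the coherence by partitions into polynomially many parts
with small pairwise overlaps, an idea inspired there by Feige's
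partition systems \cite{Feige}. We also follow \cite{Civril} in
appending an identity matrix to make the atoms span. Lines and
polynomials over finite fields are a standard source of incoherent
binary matrices \cite{DeVore,Xia}. Our contribution is the observation
that such partitions preserve the classical counting argument, which
makes Label Cover, the layers and the gap unnecessary.

\section{Motivation: The Classical Reduction}
An instance of Exact Cover by 3-Sets (X3C) consists of a set $U$ of
$3m$ elements and distinct three-element subsets $S_1,\dots,S_n$ of
$U$. An \emph{exact cover} is a subfamily that partitions $U$; it
necessarily has $m$ members. We assume $n \geq m \geq 2$, as the other
instances are trivial.

\begin{thm}[{\cite{Karp}; \cite[Problem SP2]{GJ}}]
\label{x3c}
It is \textsf{NP}-complete to decide whether an X3C instance has an
exact cover.
\end{thm}

The classical reduction takes the normalized indicator vectors of the
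$S_j$ as atoms, the all-ones vector as $y$, and $k=m$. If $\Phi x=y$,
the supports of the selected atoms cover $U$. Since $m$ sets of size
$3$ can cover $3m$ points only by being disjoint, they form an exact
cover. The drawback is that two overlapping sets give an inner product
of at least $1/3$.

To remedy this, we replace each element of $U$ by a plane and cut the
three planes of $S_j$ into lines of slope $j$, making one atom for
each intercept. If $S_i$ and $S_j$ overlap, then \emph{every} atom of
$S_i$ meets \emph{every} atom of $S_j$, because lines of different
slopes share \emph{at least} one point. This keeps the counting
argument valid. The coherence is small because they share \emph{at
most} one point.

\section{Reduction from Exact Cover by 3-Sets}
Let $q>n$ be a prime. For $1 \leq j \leq n$ and $a \in \mathbb{F}_q$,
consider the line
$$
L_{j,a} = \{(s,\,js+a) : s \in \mathbb{F}_q\} \subseteq \mathbb{F}_q^2,
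$$
which has $q$ points.

\begin{lem}
\label{lines}
For each $j$, the lines $L_{j,a}$ with $a \in \mathbb{F}_q$ partition
$\mathbb{F}_q^2$. If $i \neq j$, then $|L_{i,a} \cap L_{j,b}|=1$ for
all $a,b \in \mathbb{F}_q$.
\end{lem}

\begin{proof}
The point $(s,t)$ lies on $L_{j,a}$ exactly when $a=t-js$. If
$i \neq j$, then $i-j$ is nonzero modulo $q$, so $is+a=js+b$ has
exactly one solution $s$.
\end{proof}

We now give the reduction. Fix an integer $r \geq 1/\epsilon$. Given
an X3C instance, choose a prime $q$ with $n^r < q \leq 2n^r$. One
exists by Bertrand's postulate, and trial division finds it in time
polynomial in $n$. Write $[3q]=\{1,\dots,3q\}$ and put
$$
\Omega = U \times \mathbb{F}_q^2 \times [3q], \qquad
T_{j,a} = S_j \times L_{j,a} \times [3q], \qquad k = mq.
$$
We call the sets $T_{j,a}$ \emph{tiles}. Their size and the size of
$\Omega$ are
\begin{equation}
\label{sizes}
|T_{j,a}| = 9q^2, \qquad |\Omega| = 9mq^3 = 9q^2 k.
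\end{equation}
By Lemma~\ref{lines}, the $q$ tiles with a given $j$ partition
$S_j \times \mathbb{F}_q^2 \times [3q]$, and
\begin{equation}
\label{overlap}
|T_{i,a} \cap T_{j,b}| = 3q\,|S_i \cap S_j| \qquad \text{whenever } i \neq j.
\end{equation}

Index the coordinates by $\Omega$, and let $y$ be the all-ones vector.
The atoms of $\Phi$ are the scaled indicator vectors
$$
\Phi_{j,a} = \frac{1}{3q}\,\mathbf{1}_{T_{j,a}}
\qquad (1 \leq j \leq n,\ a \in \mathbb{F}_q),
$$
together with the standard basis of $\mathbb{R}^{\Omega}$. They have
unit norm by (\ref{sizes}), and they span the space. We have
$M=9mq^3$ and $N=nq+M$, so $(\Phi,y,k)$ can be written down in
polynomial time. (The factor $[3q]$ merely repeats each coordinate.
It makes the entries rational and the tile atoms nearly orthogonal to
the standard basis.)

\medskip
\emph{Proof of Theorem~\ref{main}:}
\begin{itemize}
\item \textit{Completeness:} Suppose that $\{S_j : j \in J\}$ is an
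exact cover. Then the $mq=k$ tiles $T_{j,a}$ with $j \in J$ and
$a \in \mathbb{F}_q$ partition $\Omega$. Giving each of their atoms
the coefficient $3q$ yields a vector $x$ with $\|x\|_0=k$ and
$\Phi x=y$.

\item \textit{Soundness:} Suppose that the supports of at most $k$
atoms cover $\Omega$. Each support is either a tile, of size $9q^2$,
or a single point. Since $|\Omega|=9q^2k$, these supports must be $k$
pairwise disjoint tiles. Let $J$ be the set of indices $j$ for which
some $T_{j,a}$ is among them. The sets $S_j$ with $j \in J$ cover $U$,
because the tiles cover $\Omega$. They are pairwise disjoint by
(\ref{overlap}). Hence they form an exact cover.
\end{itemize}

Next we bound the coherence. Distinct tile atoms with the same $j$ are
orthogonal. For $i \neq j$, equation (\ref{overlap}) gives
$\langle \Phi_{i,a},\Phi_{j,b} \rangle = |S_i \cap S_j|/(3q) \leq 1/q$.
A standard basis vector has inner product $0$ or $1/(3q)$ with every
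other atom. Thus $\mu(\Phi) \leq 1/q$. By the choice of $q$, we have
$q > 2^r > 1/\epsilon$ and $k^{\epsilon} \geq q^{\epsilon} \geq n \geq m$.
Therefore
$$
\mu(\Phi) \leq \frac{1}{q} = \frac{m}{k} \leq \min\{\epsilon,\,k^{-1+\epsilon}\}.
$$

Finally, run the assumed algorithm on $(\Phi,y,k)$, and accept if the
supports of the at most $k$ atoms it selects cover $\Omega$. If an
exact cover exists, the optimum is $0$ by completeness. The output $x$
then satisfies $\Phi x=y$, whatever the value of $f(k)$, and we accept
because $y$ has no zero coordinate. Conversely, if we accept, an exact
cover exists by soundness. So X3C is decided in polynomial time, and
$\mathsf{P}=\mathsf{NP}$ by Theorem~\ref{x3c}. \hfill $\blacksquare$

\section{Final Remarks}
By Theorems~\ref{tropp} and~\ref{main}, the exponent $-1$ in the
coherence assumption is the best possible unless
$\mathsf{P}=\mathsf{NP}$. We mention two questions that the argument
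above does not address.
\begin{itemize}
\item What is the complexity of approximating \textsc{Sparse} under
coherence $C/k$ for a large constant $C$, or under coherence
$(\log k)/k$? Our bound on $k\mu(\Phi)$ is $m$, the size of an exact
cover, and X3C is easy when $m$ is bounded.

\item How large can the additive gap be under coherence
$k^{-1+\epsilon}$? We separate residual $0$ from residual at least
$1$, with $\|y\|_2=\sqrt{M}$. This rules out every multiplicative
guarantee, which is what Theorems~\ref{old_a} and~\ref{old_b} concern.
The Unique Games reduction of \cite{Civril} works instead with two
nonzero thresholds that differ by a constant fraction of $\|y\|_2$. We
make no claim about gaps of that size.
\end{itemize}

\end{document}
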